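# Quantile-Optimal Policy Learning without Local Curvature or Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline policy learning with a quantile objective when the logged actions are confounded and an instrument is recorded. The known $\tilde O(n^{-1/2})$ regret bound, due to Chen, Chen, Qi, Chen and Yang (2025), rests on four conditions: point identification, a compatible test class, local curvature of the moment operator, and coverage of the optimal policy. We remove all four for linear classes of fixed dimension when the moments are analytic, as they are whenever the reward has an independent Gaussian noise component. One algorithm attains regret $\tilde O(n^{-1/2})$ on every such instance in which an optimal policy is identified, a condition that is necessary even for consistency. The algorithm differentiates the estimated moments until it finds additional restrictions with a nonsingular Jacobian. Under point identification, the method extends to infinite-dimensional analytic classes. We also prove that, without local curvature, the existing algorithms can have arbitrarily small rate exponents, and that no algorithm has any rate if analyticity is merely weakened to infinite differentiability. Our bounds hold for each fixed instance, with instance-dependent constants.

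## 1 Introduction

Offline policy learning uses records of past decisions to choose better ones. Those decisions were often based on information missing from the records, so an action can look good only because of who received it. An instrumental variable (IV) can remove this bias.

Quantiles are a natural objective when typical or adverse outcomes matter more than the mean. Chen et al. (2025) gave the first regret guarantee for quantile objectives under confounding. They estimate the structural quantile function from a conditional moment restriction and optimize a pessimistic value estimate.

The quantile restriction is nonlinear, which creates three difficulties: (i) the moments may vanish to high order at the truth, so a small residual can hide a large error; (ii) errors at suboptimal actions affect the estimated value of the optimal action, even when that action is covered; and (iii) the solutions may form a curved or singular set. The existing theory excludes the harmful cases by assuming point identification and local curvature.

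We address these difficulties by using the degeneracy as information. If the Jacobian of the moments is singular at the truth, then some of its minors vanish there. These minors are new restrictions, and they can be estimated at almost the same rate as the original moments. For analytic moments, repeating this step exposes a nonsingular system. The learner need not know the form or the order of the degeneracy.

**Our contributions.** First, for linear classes with analytic moments, we obtain regret $\tilde O(n^{-1/2})$ whenever vanishing regret is possible (Theorem 4.4). A combined procedure also keeps the rate of Chen et al. under their assumptions, so it strictly extends their theorem for these classes (Corollary 4.5). Second, we treat nonparametric analytic classes and smooth models with identification of finite order (Theorems 4.6 and 4.7). Third, we show that a new algorithm is needed, that the exponent $1/2$ is optimal, and that smoothness alone is insufficient (Proposition 4.8 and Theorem 4.9).

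### 1.1 Related Literature

**Offline decision making.** Pessimism is the standard response to partial coverage (Jin et al., 2021). Recent work treats general risk functionals (Wan et al., 2026), transportability under confounding (Liao et al., 2026), and local policy improvement under partially identifying mean restrictions (Lin and Syrgkanis, 2026). For confounded quantile objectives, the bound of Chen et al. (2025) is the best we know. Our final decision step is the minimax regret criterion, as in Manski (2007).

**Causal inference.** The quantile IV model is due to Chernozhukov and Hansen (2005), and the curvature condition follows Chen and Pouzo (2012). Singular Jacobians slow down moment estimators (Dovonon and Hall, 2018). The closest statistical precedents are Lee and Liao (2018) and Sentana (2024), who restore standard rates by turning a specified rank deficiency into extra moments. We allow degeneracy of unknown form and arbitrary order, as well as nonisolated solutions.

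**Singular equations.** Appending derivatives to regularize a root is called *deflation* (Ojika et al., 1983; Leykin et al., 2006). Our Lemma C.2 is a version of an argument of Wilkie (1996) for rings of functions closed under differentiation. Selecting valid moments from data follows Andrews (1999), and taking the first acceptable item of a countable list follows Cover (1973). Our contribution is to turn these ideas into estimators and regret bounds.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm and $\mathbb E_n$ for the sample mean. The dilate of $K\subset\mathbb R^d$ is
$$\operatorname{dil}(K)=\{2u-u':u,u'\in\operatorname{conv}K\}.$$
Constants $c,C>0$, the powers of $\log n$ in $\tilde O$, and the meaning of "large $n$" may depend on the instance. They never depend on the sample.

### 1.3 Roadmap

Section 2 gives the model and an example. Section 3 describes the algorithms, Section 4 states the results, and Section 5 discusses their limits. Proofs are in §A–§C.

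## 2 Offline Decision Making

### 2.1 The quantile objective

We observe $n$ independent copies of $(X,Z,A,Y)$: a context, an instrument, an action and a real reward. All spaces are standard Borel. Put
$$W(h)=\mathbb 1\{Y\le h(A,X)\}-\alpha,\qquad \mathcal Th=\mathbb E[W(h)\mid X,Z].$$
The model states that the structural $\alpha$-quantile function $h^*$ lies in a known class $\mathcal H$ and satisfies $\mathcal Th^*=0$. An *instance* is a data distribution together with such an $h^*$.

A policy $\pi$, possibly randomized, is deployed under a known context distribution $\tilde P$. Define
$$v(h,\pi)=\iint h(a,x)\,\pi(da\mid x)\,\tilde P(dx),\qquad \operatorname{Reg}_h(\pi)=\sup_{\pi'}v(h,\pi')-v(h,\pi).$$
The loss is $\operatorname{Regret}(\pi)=\operatorname{Reg}_{h^*}(\pi)$. The map $h\mapsto\operatorname{Reg}_h(\pi)$ is convex and $2$-Lipschitz in the supremum norm.

A *linear class* consists of the functions $h_\beta=h_0+\beta^\top\phi$, with $\beta$ in the closed unit ball $B\subset\mathbb R^d$. Here $d$ is fixed, and $h_0$ and $\phi$ are known and bounded. The action space is arbitrary. Write $\operatorname{Reg}_\beta=\operatorname{Reg}_{h_\beta}$, and define the identified set and the irreducible regret by
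$$\mathcal I=\{\beta\in B:\mathcal Th_\beta=0\},\qquad R^*=\inf_\pi\sup_{\beta\in\mathcal I}\operatorname{Reg}_\beta(\pi).$$

We say that *an optimal policy is identified* if $R^*=0$. All points of $\mathcal I$ give instances with the same data distribution. Averaging an algorithm's output over the sample gives a policy, so every algorithm satisfies
$$\sup_{\beta\in\mathcal I}\mathbb E\operatorname{Reg}_\beta(\hat\pi)\ge R^*\quad\text{for every }n.\tag{2.1}$$
These expected regrets are uniformly Lipschitz on the bounded set $\mathcal I$. Hence they can tend to zero at every point of $\mathcal I$ only if $R^*=0$.

### 2.2 The existing guarantee

Chen et al. (2025) use a bounded star-shaped test class $\Theta$ and the loss
$$\mathcal L_n(h)=\sup_{\theta\in\Theta}\mathbb E_n[W(h)\theta-\theta^2/2].$$
Both of their algorithms maximize $\inf_h\{v(h,\pi)+\operatorname{pen}(h)\}$ over $\pi$.

- The *solution set* algorithm sets $\operatorname{pen}(h)=0$ if $\mathcal L_n(h)\le\inf\mathcal L_n+e_n$, and $+\infty$ otherwise, where $e_n>13\eta_n^2/4$.
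- The *regularized* algorithm sets $\operatorname{pen}(h)=\eta_n^{-1-\epsilon_R}(\mathcal L_n(h)-\inf\mathcal L_n)$.

The radius $\eta_n\to0$, which we take to be at least $n^{-1/2}$, is chosen so that the following event $\mathcal E_0$ has high probability: for all $h\in\mathcal H$ and $\theta\in\Theta$,
$$|(\mathbb E_n-\mathbb E)W(h)\theta|\le\eta_n(\|\theta\|_2+\eta_n),\qquad |(\mathbb E_n-\mathbb E)\theta^2|\le\tfrac12(\|\theta\|_2^2+\eta_n^2).$$

Their regularity conditions require a compact $\mathcal H$ and a bounded continuous conditional density of $Y$. Let $f^*$ be this density at $h^*(A,X)$, and put $T\Delta=\mathbb E[f^*\Delta(A,X)\mid X,Z]$. Their four main assumptions are as follows.

- **(P) Point identification.** The only solution of $\mathcal Th=0$ in $\mathcal H$ is $h^*$.
- **(T) Test class compatibility.** Every $\mathcal Th$ lies within $O(n^{-1/2})$ of $\Theta$ in $L^2$.
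- **(L) Local curvature.** $\|T(h-h^*)\|_2\le c_0\|\mathcal Th\|_2$ for $h\in\mathcal H$ near $h^*$.
- **(C) Coverage.** For an optimal policy $\pi^*$, some $b\in L^2(X,Z)$ satisfies $\mathbb E[bf^*\mid A,X]=\tilde p(X)\pi^*(A\mid X)/p(X,A)$.

Their regret bounds are $c_0\|b\|_2\,O(\sqrt{e_n}+\eta_n)$ and $O(\eta_n^{1-\epsilon_R})$, respectively. They verify $\eta_n=\tilde O(n^{-1/2})$ for linear classes of dimension $O(\log n)$.

### 2.3 A motivating example

Let $X$ be uniform on $[-1,1]$, both in the data and under $\tilde P$. Let $Z$ be uniform on $\{0,1,2\}$. Given $Z=0,1,2$, the action is uniform on $\{0\}$, $\{1,2,3\}$ and $\{2,3\}$, respectively. The class is
$$\big(h_\beta(a,x)\big)_{a=0}^3=(x,\ \beta_1,\ \beta_2-3,\ -\beta_2-3).$$

Fix a smooth distribution function $H$ with bounded density and $H(y)=\alpha+\rho y$ on $[-2,2]$, where $0<\rho\le1/4$. Let $\kappa$ and $\chi$ be smooth functions supported in $[-2,2]$ with $|\kappa'|,|\chi'|\le1$.

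Set $Y=h_0(A,X)+\xi$, with $(Z,A,\xi)$ independent of $X$. The conditional distribution function of $\xi$ is $H+\rho\kappa$ if $(A,Z)=(2,1)$, is $H+\rho\chi$ if $(A,Z)=(2,2)$, and is $H$ otherwise. Then
$$\mathcal Th_\beta=\tfrac\rho3\big(\beta_1+\kappa(\beta_2)\big)\mathbb 1\{Z=1\}+\tfrac\rho2\chi(\beta_2)\mathbb 1\{Z=2\}.\tag{2.2}$$

Take $\Theta$ to be the functions of $z$ bounded by one. Then (T) holds, and the Vapnik–Chervonenkis inequality allows $\eta_n=\tilde O(n^{-1/2})$.

The optimal action is $0$ when $x>\beta_1^*$ and $1$ otherwise. If $\kappa'(\beta_2^*)=\chi'(\beta_2^*)=0$, then $f^*=\rho$, and (C) holds with
$$b(x,\cdot)=(3,0,0)/\rho\ \text{ for }x>\beta_1^*,\qquad b(x,\cdot)=(0,9,-6)/\rho\ \text{ otherwise}.$$

For $k\ge5$, the *instance of order $k$* has $\kappa(t)=\lambda t^2$ and $\chi(t)=\lambda t^k$ on $[-3/2,3/2]$, with $\lambda\in(0,1)$ small. It satisfies (P) with $\beta^*=0$. Along the curve $(-\lambda t^2,t)$, the residual has order $|t|^k$ while the error in $\beta_1$ has order $t^2$, so (L) fails.

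However, the first moment in (2.2) and its $\beta_2$-derivative both vanish at the truth, and together they have a nonsingular Jacobian. Our algorithm finds such systems automatically.

## 3 Deflated Policy Learning Algorithms

### 3.1 Estimation of the moments

Consider a linear class. Let $\psi_1,\psi_2,\dots$ be the indicators of a countable algebra generating the $\sigma$-field on $\mathcal X\times\mathcal Z$. On the cube $Q=[-1,1]^d$, define
$$F_j(\beta)=\mathbb E[W(h_\beta)\psi_j(X,Z)],\qquad \Psi=\sum_{j\ge1}2^{-j}F_j^2.$$
Then $\mathcal I=B\cap\{\Psi=0\}$.

Let $D$ denote the dimension of $Q$, and let $\ell_\nu$ be the orthonormal tensor Legendre polynomials on $Q$. With $m=\lceil\log^2n\rceil$, set
$$\hat c_{j\nu}=\mathbb E_n\Big[\psi_j\int_QW(h_\beta)\ell_\nu(\beta)\,d\beta\Big],\qquad \hat F_j=\sum_{\nu\in\{0,\dots,m\}^D}\hat c_{j\nu}\ell_\nu,\qquad \hat\Psi=\sum_{j\le n}2^{-j}\hat F_j^2.$$
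The *pilot set* is $\hat{\mathcal I}=\{\beta\in B:\hat\Psi(\beta)\le n^{-1/2}\}$.

### 3.2 Derived moment restrictions

A *derived moment* is a formal polynomial, with rational coefficients, in the coordinates of $\beta$ and finitely many partial derivatives $\partial^\mu F_j$, including those of order zero. A *system* $G$ is a $d$-tuple of derived moments. Let $s(G)$ be the highest derivative order in $G$, and let $\hat G$ be obtained by substituting $\hat F_j$ for $F_j$.

For a rational $q>0$, define the tolerance and the *deflated set*
$$\delta_n(G)=n^{-1/2}(\log n)^{4(D+s(G))+2},$$
$$\hat K(G,q)=\big\{\beta\in\hat{\mathcal I}:\ |\hat G(\beta)|\le\delta_n(G),\ |\det\nabla\hat G(\beta)|\ge q\big\}.\tag{3.1}$$
There are countably many pairs $(G,q)$. Fix an enumeration $(G_i,q_i)$ in advance.

### 3.3 Two algorithms

The first algorithm collects deflated sets until they span the pilot set.

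**Algorithm 1 (Linear classes).** Put $\tau_n=1/\log n$.

1. If $\inf_\pi\sup_{\beta\in\hat{\mathcal I}}\operatorname{Reg}_\beta(\pi)>\tau_n$, set $\hat K=\hat{\mathcal I}$.
2. Otherwise, set $\hat K=\bigcup_{i\le N}\hat K(G_i,q_i)$. Here $N\le n$ is the least index for which this union is nonempty and every point of $\hat{\mathcal I}$ is within $\tau_n$ of its dilate.
3. Return a policy $\hat\pi$ that minimizes $\sup_{\beta\in\hat K}\operatorname{Reg}_\beta(\pi)$ to within $1/n$.

For the nonparametric version, let $\mathcal A=\{1,\dots,d\}$, and let $X$ have a density $p$ on $\mathcal X=[-1,1]^{d_x}$. We regard $h$ as a map $x\mapsto h(x)\in[-1,1]^d$. Take $Q=[-1,1]^{d_x+d}$, let the $\psi_j$ generate the $\sigma$-field of $\mathcal Z$, and define
$$F_j(x,t)=p(x)\,\mathbb E[(\mathbb 1\{Y\le t_A\}-\alpha)\psi_j(Z)\mid X=x],$$
$$\hat c_{j\nu}=\mathbb E_n\Big[\psi_j(Z)\int_{[-1,1]^d}(\mathbb 1\{Y\le t_A\}-\alpha)\ell_\nu(X,t)\,dt\Big].$$
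The other definitions are unchanged, with $t$ in place of $\beta$ and all derivatives taken in $t$. Let $\mathcal H_q$ consist of the maps $h$ that extend holomorphically, with bound $1/q$, to the complex $q$-neighborhood of $\mathcal X$.

**Algorithm 2 (Nonparametric classes).** Find the least $i\le n$ for which some $\hat h\in\mathcal H_{q_i}$ satisfies
$$\sup_x\hat\Psi(x,\hat h(x))\le n^{-1/2},\quad \sup_x|\hat G_i(x,\hat h(x))|\le\delta_n(G_i),\quad \sup_x|\det\nabla_t\hat G_i(x,\hat h(x))|\ge q_i.\tag{3.2}$$
Return a greedy policy for $\hat h$.

If a required set is empty or a search fails, either algorithm returns an arbitrary policy.

## 4 Theoretical Results

**Assumption 4.1 (Analytic Moments).** The functions $F_j$ on $Q$ extend holomorphically to a common complex neighborhood of $Q$, with a common bound.

The learner knows neither the neighborhood nor the bound. For a linear class, the assumption requires no smoothness in $(a,x,z)$.

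For example, suppose $Y=Y_0+\sigma N$, where $\sigma>0$ and $N$ is standard normal and independent of $(Y_0,A,X,Z)$. The variable $Y_0$ may be confounded in any way. With $\Phi$ the normal distribution function,
$$F_j(\beta)=\mathbb E\big[\psi_j\{\Phi((h_\beta(A,X)-Y_0)/\sigma)-\alpha\}\big].$$
The assumption holds because $\Phi$ is entire and bounded on horizontal strips. It also holds for the instances of order $k$, whose moments are polynomials.

### 4.1 Analysis of the deflated sets

Call $\beta\in\mathcal I$ *regular* if some system $G$ has $G(\beta)=0$ and $\det\nabla G(\beta)\ne0$.

**Lemma 4.2 (Density of Regular Points).** For a linear class satisfying Assumption 4.1, the regular points are dense in $\mathcal I$.

*Proof.* See §A.1.

In particular, an isolated solution is regular, however degenerate the original moments are. The next lemma shows that regular points can be estimated accurately. It uses the event $\mathcal E$ of Lemma C.1, which has probability at least $1-1/n$ for large $n$.

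**Lemma 4.3 (Uncertainty Quantification).** Consider a linear class satisfying Assumption 4.1, and fix $(G,q)$. The set
$$K(G,q)=\{\beta\in\mathcal I:G(\beta)=0,\ |\det\nabla G(\beta)|\ge q\}$$
is finite. For large $n$, the following hold on $\mathcal E$.

(i) $\mathcal I\subset\hat{\mathcal I}$, and every point of $\hat{\mathcal I}$ is within $Cn^{-c}$ of $\mathcal I$.

(ii) Every point of $\hat K(G,q)$ is within $C\delta_n(G)$ of a point of $K(G,q)$.

(iii) $\hat K(G,q)$ contains every $\beta\in K(G,q)$ with $|\det\nabla G(\beta)|>q$.

*Proof.* See §A.2.

### 4.2 Regret for linear classes

**Theorem 4.4 (Regret of the Deflated Algorithm).** Consider a linear class and any instance satisfying Assumption 4.1. For large $n$, with probability at least $1-1/n$, Algorithm 1 satisfies
$$\operatorname{Regret}(\hat\pi)\le\begin{cases}Cn^{-1/2}(\log n)^C,&R^*=0,\\ R^*+Cn^{-c},&R^*>0.\end{cases}$$

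*Proof.* See §A.3.

None of (P), (T), (L) and (C) is assumed. Condition (P) implies $R^*=0$, and by (2.1) the latter condition cannot be weakened. The theorem also covers atomless logged actions with a unique optimal action, where (C) cannot hold.

The learner does not have to decide in advance between analyticity and the earlier assumptions.

**Corollary 4.5 (Adaptation).** Consider a linear class satisfying (P), (T) and the regularity conditions of Section 2.2. Suppose that either (L) and (C) both hold, or Assumption 4.1 holds. There is one algorithm, which is not told the case, whose regret on $\mathcal E\cap\mathcal E_0$ is $\tilde O(\eta_n)$ for large $n$.

*Proof.* See §A.4.

### 4.3 Nonparametric classes and smooth moments

**Theorem 4.6 (Nonparametric Regret).** In the setting of Algorithm 2, suppose that Assumption 4.1 holds. Suppose that $h^*$ is real-analytic near $\mathcal X$, with values in $(-1,1)^d$. Suppose also that, for $x$ in a set of positive Lebesgue measure, $h^*(x)$ is the only zero of $\Psi(x,\cdot)$ in $[-1,1]^d$. Then for large $n$, with probability at least $1-1/n$,
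$$\operatorname{Regret}(\hat\pi)\le2\|\hat h-h^*\|_\infty=\tilde O(n^{-1/2}),$$
simultaneously for all $\tilde P$.

*Proof.* See §A.5.

Here the Jacobian of the original moments may be singular at every context.

Analyticity serves to make derivatives estimable and to rule out vanishing of infinite order. If the second property is assumed directly, smoothness is enough.

**Theorem 4.7 (Identification of Finite Order).** Consider a linear class with $|\beta^*|<1$. Suppose that $\beta\mapsto\mathcal Th_\beta\in L^2$ is $C^\infty$ near $Q$, and that $\|\mathcal Th_\beta\|_2\ge c|\beta-\beta^*|^k$ on $B$ for some finite $k$. For each $\epsilon\in(0,1/2)$, there is an algorithm, not depending on $c$ or $k$, with regret $O(n^{-1/2+\epsilon})$ with probability at least $1-1/n$ for large $n$.

*Proof.* See §A.6.

### 4.4 Lower bounds

A sharper analysis of the existing algorithms cannot give Theorem 4.4.

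**Proposition 4.8 (Pessimism Needs Curvature).** Consider the instance of order $k\ge5$, with $e_n>13\eta_n^2/4$ and $0<\epsilon_R\le1/2$. For large $n$, both algorithms of Section 2.2 have regret at least $c\,\eta_n^{4/k}\ge c\,n^{-2/k}$ on $\mathcal E_0$.

*Proof.* See §B.1.

On the same instances, Algorithm 1 has regret $\tilde O(n^{-1/2})$ for every $k$. The next result applies to all algorithms. Say that an algorithm *misses the rate* $r_n$ on an instance if $\mathbb P(\operatorname{Regret}>r_n)>1/3$ for infinitely many $n$.

**Theorem 4.9 (Sharpness).**

(i) Let $r_n=o(n^{-1/2})$. There are a linear class and a distribution $\tilde P$ such that every algorithm misses $r_n$ on some instance satisfying (P) and Assumption 4.1.

(ii) Let $r_n\to0$. Every algorithm misses $r_n$ on some instance of Section 2.3 that has $C^\infty$ densities and satisfies (P), (T) and (C).

*Proof.* See §B.2.

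By part (ii), local curvature cannot simply be deleted from the theorem of Chen et al., whatever algorithm is used. Some replacement is necessary.

## 5 Discussion

For linear quantile IV models with analytic moments, identification of an optimal policy already implies regret $\tilde O(n^{-1/2})$.

The result has limits. Its constants, logarithmic powers and sample size threshold depend on the instance, and we claim no uniformity over nearly degenerate instances. We also make no claim of computational efficiency. The theorem of Chen et al. still covers general function classes and negative controls, which we do not treat. Finally, when $R^*>0$ we prove only a polynomial rate for the excess regret, and we leave open whether its exponent can always be $1/2$.

## A Proofs of the Upper Bounds of Section 4

All samples in this appendix belong to $\mathcal E$, and $n$ is large.

### A.1 Proof of Lemma 4.2

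Fix $\beta^0\in\mathcal I$. Take $g_1,\dots,g_r$ and the connected manifold $M$ from Lemma C.2. Since $M$ and the derived moments are analytic, every derived moment that vanishes at $\beta^0$ vanishes on all of $M$.

This applies to each $F_j$. If $|\beta^0|=1$, it also applies to $1-|\beta|^2$. If $|\beta^0|<1$, shrink $M$ so that it lies in $B$. In both cases $M\subset\mathcal I$.

The manifold is a graph over its last $d-r$ coordinates. The points at which these coordinates take rational values $w_{r+1},\dots,w_d$ are dense in $M$. Each is a nonsingular zero of the system
$$(g_1,\dots,g_r,\ \beta_{r+1}-w_{r+1},\dots,\beta_d-w_d).$$
If $r=d$, this says that $\beta^0$ itself is regular. ∎

### A.2 Proof of Lemma 4.3

The set $K(G,q)$ is compact, and it is discrete by the inverse function theorem. Hence it is finite.

(i) By (C.2), $\mathcal I\subset\hat{\mathcal I}$ and $\Psi\le4n^{-1/2}$ on $\hat{\mathcal I}$. The series defining $\Psi$ converges uniformly on a complex neighborhood of $Q$, so $\Psi$ is analytic.

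We apply the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4) in the following form. If $\Psi$ is analytic near $B$ and has nonempty zero set $\mathcal I$ in $B$, then $\operatorname{dist}(\beta,\mathcal I)\le C|\Psi(\beta)|^c$ on $B$. This proves (i).

(ii) Take any sequence of samples with $n\to\infty$ and any $\beta_n\in\hat K(G,q)$. By (C.2),
$$\Psi(\beta_n)\to0,\qquad |G(\beta_n)|\le2\delta_n(G),\qquad\liminf|\det\nabla G(\beta_n)|\ge q.$$
All limit points therefore lie in $K(G,q)$. Thus $\hat K(G,q)$ eventually lies in any given neighborhood of $K(G,q)$, and it is eventually empty if $K(G,q)$ is empty. Near each $\beta^0\in K(G,q)$, nonsingularity gives $|G(\beta)|\ge c|\beta-\beta^0|$. This proves (ii).

(iii) By (C.2), each of these finitely many points eventually satisfies all the conditions in (3.1). ∎

### A.3 Proof of Theorem 4.4

By Lemma 4.3(i), the minimax value in Step 1 lies in $[R^*,R^*+Cn^{-c}]$. If $R^*>0$, the algorithm therefore uses $\hat K=\hat{\mathcal I}$. This set contains $\beta^*$, which gives the second bound.

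Now let $R^*=0$. Since $Cn^{-c}<\tau_n$, the algorithm runs Step 2.

**The search stops at a bounded index.** Let $S$ be the set of regular points. By Lemma 4.2, $\operatorname{conv}S$ and $\operatorname{conv}\mathcal I$ have the same closure, and hence the same relative interior $U$.

Fix $u_0\in U$. The compact set $(\mathcal I+u_0)/2$ lies in $U$. Every point of $U$ has a relative neighborhood inside the convex hull of finitely many points of $S$. By compactness, some finite $S_0\subset S$ has a convex hull containing both $u_0$ and $(\mathcal I+u_0)/2$. Thus $\mathcal I\subset\operatorname{dil}(S_0)$.

By Lemma 4.3(iii), there is a fixed $N_0$ with $S_0\subset\bigcup_{i\le N_0}\hat K(G_i,q_i)$. Lemma 4.3(i) then shows that the search stops at some $N\le N_0$.

**The selected points span $\mathcal I$ exactly.** Let $K_0=\bigcup_{i\le N_0}K(G_i,q_i)$, a fixed finite subset of $\mathcal I$. By Lemma 4.3(ii), there is a nonempty $K'\subset K_0$ whose Hausdorff distance from $\hat K$ is at most
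$$\varepsilon_n=C\max_{i\le N_0}\delta_n(G_i)=\tilde O(n^{-1/2}).$$
The stopping rule and the inclusion $\mathcal I\subset\hat{\mathcal I}$ give
$$\sup_{\beta\in\mathcal I}\operatorname{dist}(\beta,\operatorname{dil}(K'))\le\tau_n+3\varepsilon_n\to0.$$
As $K'$ ranges over the nonempty subsets of $K_0$, the left side takes only finitely many values. It is therefore zero for large $n$. Since $\operatorname{dil}(K')$ is closed, we can write
$$\beta^*=2u-u',\qquad u,u'\in\operatorname{conv}K'.$$

**The regret bound.** Put $L=\sup|\phi|$. Since $R^*=0$ and $\hat K$ is within $\varepsilon_n$ of $\mathcal I$, Step 3 gives $\sup_{\hat K}\operatorname{Reg}_\beta(\hat\pi)\le2L\varepsilon_n+1/n$. Lipschitz continuity and convexity then give
$$\operatorname{Reg}_u(\hat\pi)\le4L\varepsilon_n+1/n.$$

For any policy $\pi$, the difference $\operatorname{Reg}_\beta(\hat\pi)-\operatorname{Reg}_\beta(\pi)$ is affine in $\beta$. Evaluate it at $2u-u'$ and drop the nonpositive terms to obtain
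$$\operatorname{Reg}_{\beta^*}(\hat\pi)\le2\operatorname{Reg}_u(\hat\pi)+\operatorname{Reg}_{\beta^*}(\pi)+\operatorname{Reg}_{u'}(\pi).$$
Each of the last two terms is at most $\sup_{\mathcal I}\operatorname{Reg}_\beta(\pi)$, whose infimum over $\pi$ is zero. Hence $\operatorname{Regret}(\hat\pi)\le8L\varepsilon_n+2/n$. ∎

### A.4 Proof of Corollary 4.5

Write $V(\beta)=\sup_\pi v(h_\beta,\pi)$. For $l=1,\dots,n$, define two tests.

- Test $\mathsf A_l$ passes if $|\hat c_{j\nu}|\le le^{-|\nu|/l}+n^{-1/4}$ for all $j\le n$ and $\nu\in\{0,\dots,m\}^d$.
- Test $\mathsf B_l$ passes if there are $\beta\in B$ and a policy $\pi$ with $\mathcal L_n(h_\beta)\le3\eta_n^2$ and
$$V(\beta)-v(h_{\beta'},\pi)\le l\big(\mathcal L_n(h_{\beta'})^{1/2}+\eta_n\big)\quad\text{for all }\beta'\in B.$$

Take the first test that passes in the order $\mathsf A_1,\mathsf B_1,\mathsf A_2,\dots$. If it has type $\mathsf A$, run Algorithm 1. Otherwise run the solution set algorithm with $e_n=4\eta_n^2$.

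**Some fixed test passes for all large $n$.** Under Assumption 4.1, the Legendre coefficients decay geometrically, uniformly in $j$, so some $\mathsf A_l$ passes.

Under (L) and (C), for $h$ near $h^*$,
$$v(h^*-h,\pi^*)=\mathbb E[b\,T(h-h^*)]\le C\|\mathcal Th\|_2.$$
By (P), compactness and continuity of $\mathcal T$, the inequality extends to all of $\mathcal H$ with a larger constant. Lemma C.4 then shows that some $\mathsf B_l$ passes with $(\beta^*,\pi^*)$.

Only finitely many tests can thus be selected. It remains to check each test that can pass for infinitely many $n$.

**Such a test selects a valid algorithm.** If the test is $\mathsf A_l$, then the true coefficients satisfy $|c_{j\nu}|\le le^{-|\nu|/l}$ for all $j,\nu$. The Legendre series of the continuous functions $F_j$ then converge with a common bound on a complex neighborhood of $Q$. So Assumption 4.1 holds and Theorem 4.4 applies.

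If the test is $\mathsf B_l$, let $(\beta_n,\pi_n)$ be its witnesses. Lemma C.4 and (P) give $\beta_n\to\beta^*$. Along a subsequence, the affine functions $\beta'\mapsto v(h_{\beta'},\pi_n)$ converge uniformly to some $w$. By Lemma C.4,
$$V(\beta^*)-w(\beta')\le l\|\mathcal Th_{\beta'}\|_2\quad\text{on }B.$$
The same lemma shows that the solution set contains $h^*$ and that $\|\mathcal Th\|_2\le C\eta_n$ on it. Since $w$ is a uniform limit of policy values, the best pessimistic value is at least $V(\beta^*)-C\eta_n$. The true value of the returned policy is at least its pessimistic value, so its regret is $O(\eta_n)$. ∎

### A.5 Proof of Theorem 4.6

**Some fixed pair is accepted.** Let $E$ be the set of contexts in the hypothesis. For $x\in E$, apply Lemma C.2 to the functions $F_j(x,\cdot)$ at $h^*(x)$. By analyticity, they all vanish on the resulting manifold. Their common zero is isolated, so $r=d$. Thus some system $G$ satisfies
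$$G(x,h^*(x))=0,\qquad J_G(x):=\det\nabla_tG(x,h^*(x))\ne0.$$

There are countably many systems, so one of them has these properties on a set of positive measure. An analytic function that vanishes on such a set vanishes identically. Hence $G(x,h^*(x))\equiv0$ and $J_G\not\equiv0$.

Choose a rational $q<\|J_G\|_\infty$ so small that $h^*\in\mathcal H_q$. By (C.2), $h^*$ satisfies (3.2) for this pair. The selected index is therefore bounded.

**Every accepted pair gives an accurate estimate.** Fix a pair $(G,q)$ that can be accepted for infinitely many $n$, and let $h_n\in\mathcal H_q$ satisfy (3.2).

By Montel's theorem, every subsequence has a further subsequence converging uniformly to an analytic $h$. By (C.2), $\Psi(x,h(x))\equiv0$. Thus $h=h^*$ on $E$, and hence everywhere. It follows that $h_n\to h^*$ uniformly. Passing to the limit in (3.2) gives $G(x,h^*(x))\equiv0$ and $J_G\not\equiv0$.

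Put $\Delta=h_n-h^*$ and $e=\|\Delta\|_\infty$, and assume $e>0$. Expand $G(x,\cdot)$ at $h^*(x)$ and multiply by the adjugate of its Jacobian. This gives
$$\|J_G\Delta\|_\infty\le C(\delta_n(G)+e^2).$$
Apply Lemma C.3 to the largest coordinate of $\Delta$. For a fixed $k$,
$$e\le C(\delta_n(G)+e^2)\log^k(1/e).$$
Since $e\to0$, the term involving $e^2$ can be absorbed into the left side. Consequently, either $e\le1/n$ or $e\le C\delta_n(G)\log^kn$.

This holds for each of the finitely many relevant pairs. The regret bound follows from the Lipschitz property of $\operatorname{Reg}_h$. ∎

### A.6 Proof of Theorem 4.7

Compute each set (3.1), including its pilot set, with
$$m=\big\lceil n^{\epsilon/(4(d+s(G)+1))}\big\rceil,\qquad\delta_n(G)=n^{-1/2+\epsilon}.$$
Take any $\hat\beta$ in the first nonempty set, and return a $1/n$-optimal policy for $h_{\hat\beta}$.

Since $\|\psi_j\|_2\le1$, the derivatives of $F_j$ of each order are bounded uniformly in $j$. For orders up to $s(G)+1$, Lemma C.1 gives error $O(n^{-1/2+\epsilon/2}\log n)$. Hence (C.2) still holds. So do parts (ii) and (iii) of Lemma 4.3, whose proofs do not use analyticity.

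Apply Lemma C.2 at $\beta^*$. Every Taylor coefficient of $\mathcal Th_\beta$ along $M$ is orthogonal to all the $\psi_j$, and is therefore zero. If $\dim M>0$, this contradicts $\|\mathcal Th_\beta\|_2\ge c|\beta-\beta^*|^k$.

Thus $\beta^*$ is regular, and the selected index is bounded. Since $\mathcal I=\{\beta^*\}$, Lemma 4.3(ii) gives $|\hat\beta-\beta^*|=O(n^{-1/2+\epsilon})$, which bounds the regret. ∎

## B Proofs of the Lower Bounds of Section 4

### B.1 Proof of Proposition 4.8

Both penalties are nonnegative and have infimum zero. Let $\beta^\dagger=(-\lambda\eta_n^{2/k},\eta_n^{1/k})$. By (2.2), $\|\mathcal Th_{\beta^\dagger}\|_2\le\eta_n/4$, so Lemma C.4 gives $\mathcal L_n(h_{\beta^\dagger})\le3\eta_n^2$. For either algorithm, it follows that $\operatorname{pen}(h_{\beta^\dagger})\le3\eta_n^{1/2}$.

Action $0$ beats actions $2$ and $3$ by at least one under every $\beta$, so a maximizer uses only actions $0$ and $1$. If a policy takes action $1$ with total probability $w$, then $v(h_\beta,\pi)\le w(1-w)+w\beta_1$. The threshold policy attains equality for all $\beta$.

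The output therefore has regret $(\hat w-1/2)^2$, where $\hat w$ maximizes
$$w(1-w)+\Gamma(w),\qquad\Gamma(w)=\inf_\beta\{w\beta_1+\operatorname{pen}(h_\beta)\}.$$

If $\hat w<1/4$, the regret exceeds $1/16$. Suppose that $\hat w\ge1/4$. The function $\Gamma$ is concave with $\Gamma(0)=0$, so its left derivative at $\hat w$ is at most $\Gamma(\hat w)/\hat w$. Optimality gives
$$1-2\hat w\ge-\Gamma(\hat w)/\hat w\ge\lambda\eta_n^{2/k}-12\eta_n^{1/2}\ge\tfrac\lambda2\eta_n^{2/k},$$
where the last step uses $k\ge5$. Squaring proves the claim. ∎

### B.2 Proof of Theorem 4.9

**Part (i).** We randomize over infinitely many scales, in the manner of Antos and Lugosi (1998).

Let $h_\beta(0,x)=x$ and $h_\beta(1,x)=\beta$. In the data, $A=1$, $Z$ is constant, and $Y\sim N(\beta-\Phi^{-1}(\alpha),1)$ independently of $X$. These instances satisfy (P) and Assumption 4.1.

Choose integers $n_i$ with $n_{i+1}\ge25n_i$ such that $s_i=n_i^{-1/2}/4$ satisfies $r_{n_i}<3^{-i}s_i/4$. Let $\tilde P$ be the law of $\sum_i\zeta_is_i$, with independent digits $\zeta_i$ uniform on $\{0,1,2\}$. Draw $\beta=\sum_i\omega_is_i$, with independent digits $\omega_i$ uniform on $\{0,2\}$. Note that $\beta\in B$ and $\sum_{l>i}2s_l\le s_i/2$.

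Consider two parameters that differ only in digit $i$. With $\tilde P$-probability $3^{-i}$, the context shares their first $i-1$ digits and has $\zeta_i=1$. It then lies between the two parameters, at distance at least $s_i/2$ from each. So for every policy the two regrets sum to at least $3^{-i}s_i/2>2r_{n_i}$.

By Pinsker's inequality, the two laws of $n_i$ observations have total variation distance at most $1/4$. Averaged over $\beta$, the probability of regret greater than $r_{n_i}$ is therefore at least $3/8$. By the reverse Fatou lemma, some $\beta$ has
$$\limsup_i\mathbb P_\beta(\operatorname{Regret}>r_{n_i})\ge3/8.$$

**Part (ii).** Fix a Cantor set $\mathcal C\subset[0,1/2]$. Choose $\kappa$ as in Section 2.3, with $|\kappa|\le1/2$, strictly increasing on $[0,1/2]$, and with $\kappa'=0$ on $\mathcal C$. To construct it, integrate a smooth nonnegative function with zero set $\mathcal C$, then cut off and rescale.

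Let $\mathcal M$ be the set of pairs $(t,\chi)$ in which $t\in\mathcal C$, the function $\chi\ge0$ is as in Section 2.3, and $\chi$ vanishes to infinite order at $t$. This is a nonempty closed subset of $\mathcal C\times C^\infty[-2,2]$, so Baire's theorem applies to it.

Each pair defines an instance with $\beta^*=(-\kappa(t),t)$ that satisfies (T) and (C). Its data distribution depends only on $\chi$.

By (2.2), condition (P) holds on the intersection of the sets
$$\mathcal U_l=\{(t,\chi):\chi(y)>0\text{ whenever }|y|\le1\text{ and }|y-t|\ge1/l\}.$$
Each $\mathcal U_l$ is open by compactness. It is dense because $\chi$ can be mixed with an admissible function that is positive on $[-1,1]\setminus\{t\}$.

Fix an algorithm, and define
$$\mathcal M_N=\{(t,\chi):\mathbb P(\operatorname{Regret}\le r_n)\ge2/3\text{ for all }n\ge N\}.$$
Convergence in $\mathcal M$ implies convergence of the data distributions in total variation, and convergence of regret uniformly over policies. Hence $\mathcal M_N$ is closed.

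Suppose that $\mathcal M_N$ has an interior point. A function vanishing to infinite order at $t$ is a $C^\infty$ limit of its cutoffs that vanish near $t$. Rescaling these by factors tending to one preserves $|\chi'|\le1$. So some interior point $(t,\chi)$ has $\chi=0$ near $t$. Since $\mathcal C$ has no isolated points, $\mathcal M_N$ also contains $(t',\chi)$ for some $t'\ne t$.

These two instances have the same data distribution, but their optimal thresholds differ by $g=|\kappa(t)-\kappa(t')|>0$. At a context between the thresholds, the two losses of any action sum to at least the distance to the nearer threshold. The two regrets of any policy therefore sum to at least $g^2/8$. Once $2r_n<g^2/8$, we have two disjoint events of probability at least $2/3$, a contradiction.

Thus every $\mathcal M_N$ is nowhere dense. By Baire's theorem, some pair lies in every $\mathcal U_l$ and in no $\mathcal M_N$. ∎

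## C Supporting Lemmas

**Lemma C.1 (Estimation of Derivatives).** Let $c_{j\nu}=\int_QF_j\ell_\nu$. Let $\mathcal E$ be the event that
$$|\hat c_{j\nu}-c_{j\nu}|\le2^D\|\ell_\nu\|_\infty n^{-1/2}\log n\quad\text{for all }j\le n,\ \nu\in\{0,\dots,n\}^D.$$
Then $\mathbb P(\mathcal E)\ge1-1/n$ for large $n$. On $\mathcal E$, for $1\le m\le n$ and derivatives $\partial^\mu$ of order at most a fixed $s$,
$$\max_{j\le n}\sup_Q|\partial^\mu(\hat F_j-F_j)|\le Cm^{2(D+s)}n^{-1/2}\log n+b_m.\tag{C.1}$$
Under Assumption 4.1, $b_m\le Ce^{-cm}$. If instead the derivatives of every order are bounded uniformly in $j$, then $b_m$ decays faster than any power of $m$.

In particular, under Assumption 4.1 with $m=\lceil\log^2n\rceil$, each fixed system satisfies, uniformly on $Q$,
$$|\hat\Psi^{1/2}-\Psi^{1/2}|=o(n^{-1/4}),\qquad|\hat G-G|=o(\delta_n(G)),\qquad|\nabla\hat G-\nabla G|=o(1).\tag{C.2}$$

*Proof.* Each $\hat c_{j\nu}$ is an unbiased average of variables bounded by $2^D\|\ell_\nu\|_\infty$. Hoeffding's inequality and a union bound give
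$$\mathbb P(\mathcal E^c)\le2n(n+1)^De^{-(\log n)^2/2}.$$

The estimator has $(m+1)^D$ terms, each with $\|\ell_\nu\|_\infty\le(m+1)^{D/2}$. By Markov's polynomial inequality, each differentiation costs at most a factor $m^2$. This gives the first term of (C.1).

The term $b_m$ bounds the tail of the differentiated Legendre series. Legendre coefficients decay geometrically for bounded holomorphic functions, and faster than any power for smooth functions. The derivatives of $\ell_\nu$ grow only polynomially in $\nu$. This gives both bounds on $b_m$.

The first claim of (C.2) follows from the triangle inequality in weighted $\ell^2$. The other two hold because $G$ and $\nabla G$ are fixed polynomials in finitely many derivatives. ∎

**Lemma C.2 (Deflation).** Suppose the $F_j$ are $C^\infty$ on a common neighborhood of $\beta^0$. After a permutation of coordinates, there are $r\le d$ and derived moments $g_1,\dots,g_r$ vanishing at $\beta^0$ with the following properties.

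(i) The minor $\Lambda=\det(\partial_lg_i)_{i,l\le r}$ is nonzero near $\beta^0$. Thus, near $\beta^0$, the common zeros of the $g_i$ form a graph $M$ over a ball in the last $d-r$ coordinates.

(ii) Every derived moment that vanishes at $\beta^0$ has zero Taylor series at $\beta^0$ when restricted to $M$.

If the $F_j$ are analytic, so is $M$.

*Proof.* The derived moments form a ring closed under differentiation. Let $\mathfrak p$ be the ideal of those that vanish at $\beta^0$. Choose $g_1,\dots,g_r\in\mathfrak p$ with linearly independent gradients at $\beta^0$, with $r$ maximal. If $r=0$, put $\Lambda=1$. The implicit function theorem gives (i) and the final assertion.

For $l>r$ and a derived moment $f$, define the derived moment
$$V_lf=\det\frac{\partial(g_1,\dots,g_r,f)}{\partial(\beta_1,\dots,\beta_r,\beta_l)}.$$
Maximality of $r$ gives $V_l\mathfrak p\subset\mathfrak p$.

Let $\partial_l^M$ denote differentiation along $M$ in the coordinate $\beta_l$. Implicit differentiation and the Schur complement formula give $\partial_l^Mf=V_lf/\Lambda$ on $M$. Therefore, for every integer $k\ge0$,
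$$\partial_l^M\Big(\frac f{\Lambda^k}\Big)=\frac{\Lambda\,V_lf-kf\,V_l\Lambda}{\Lambda^{k+2}}.$$
If $f\in\mathfrak p$, the numerator belongs to $\mathfrak p$. By induction, every derivative of $f|_M$ is an element of $\mathfrak p$ divided by a power of $\Lambda$. Hence it vanishes at $\beta^0$. ∎

**Lemma C.3 (Division by an Analytic Function).** Let $J\not\equiv0$ be real-analytic on a connected neighborhood of $\mathcal X=[-1,1]^{d_x}$. Let $\mathcal F$ be a family of real functions on $\mathcal X$ with uniformly bounded holomorphic extensions to a common complex neighborhood. There are $C$ and $k$ such that every $\Delta\in\mathcal F$ with sufficiently small $e=\|\Delta\|_\infty>0$ satisfies
$$e\le C\|J\Delta\|_\infty\log^k(1/e).$$

*Proof.* By geometric polynomial approximation, there is a polynomial $P$ of coordinatewise degree at most $N=\lceil C\log(1/e)\rceil$ with $\|P-\Delta\|_\infty\le e/8$. Markov's inequality bounds each first derivative of $P$ by $9N^2e/8$.

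Take a subcube of $\mathcal X$ with side $w=1/(3d_xN^2)$ that contains a maximizer of $|\Delta|$. On this subcube $|P|\ge e/2$, and hence $|\Delta|\ge3e/8$.

The function $J$ vanishes to finite order at each point. By compactness, there is $k_0$ such that the vector of its derivatives of order at most $k_0$ has norm bounded away from zero on $\mathcal X$. By equivalence of norms on polynomials, the Taylor polynomial of degree $k_0$ at the center of the subcube has supremum at least $cw^{k_0}$ there. The remainder is $O(w^{k_0+1})$.

For small $e$, it follows that $\|J\Delta\|_\infty\ge c\,e\,w^{k_0}$. Take $k=2k_0$. ∎

The last lemma is a variant of the loss bounds of Chen et al. (2025).

**Lemma C.4 (Empirical Loss).** On $\mathcal E_0$, every $h\in\mathcal H$ satisfies
$$0\le\mathcal L_n(h)\le(\|\mathcal Th\|_2+\eta_n)^2+\tfrac54\eta_n^2.$$
Under (T), it also satisfies $\|\mathcal Th\|_2\le C(\mathcal L_n(h)^{1/2}+\eta_n)$.

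*Proof.* Nonnegativity holds because $0\in\Theta$. If $\|\theta\|_2=s$, the objective defining $\mathcal L_n(h)$ is at most
$$(\|\mathcal Th\|_2+\eta_n)s-s^2/4+5\eta_n^2/4.$$
Maximizing over $s$ gives the upper bound.

Under (T), choose $\theta\in\Theta$ within $C\eta_n$ of $\mathcal Th$, and put $s=\|\theta\|_2$. Evaluating the objective at $\theta/2\in\Theta$ gives
$$\mathcal L_n(h)\ge\tfrac5{16}s^2-C\eta_ns-\tfrac54\eta_n^2.$$
Hence $s\le C(\mathcal L_n(h)^{1/2}+\eta_n)$. Since $\|\mathcal Th\|_2\le s+C\eta_n$, the claim follows. ∎
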